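\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}[theorem]{Sublemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vp}{\varphi}
\newcommand{\D}{\Diamond}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Lad}{\mathbf{Lad}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Tractability of finite-variable fragments of propositional
  modal logics: growth versus local tabularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  All finite-variable fragments of a locally tabular modal logic, such
  as {\bf S5}, are decidable in polynomial time.  We show that the
  converse fails, even for a unimodal logic axiomatized by finitely
  many Sahlqvist formulas.  We then relate the complexity of
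  finite-variable fragments of an arbitrary normal unimodal logic to
  its growth: the number of worlds of a rooted model that $k$-variable
  formulas of length at most $s$ can tell apart.  Assuming a
  non-uniform version of the Exponential Time Hypothesis (ETH), some
  finite-variable fragment is coNP-hard under non-uniform reductions
  if, and only if, this number is eventually at least $s^\varepsilon$,
  for some $k$ and $\varepsilon>0$.  Under the same assumption, a
  logic is locally tabular exactly when its fragments have
  polynomial-size circuits with an exponent independent of $k$.  We
  also exhibit a logic whose two-variable fragment is, under ETH,
  neither polynomial-time decidable nor coNP-hard.
\end{abstract}

\noindent\textsc{Keywords:} propositional modal logic, finite-variable
fragments, local tabularity, computational complexity

\section{Introduction}

Bounding the number of variables affects familiar modal logics in one
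of two ways.  For {\bf K}, {\bf T}, {\bf S4}, and {\bf KTB}, a single
variable already gives PSPACE-hardness~\cite{Halpern95,CR03,RS19} (see
also~\cite{RShch25}), and for {\bf S4.3}, two variables give
coNP-hardness~\cite{CR03}.  For {\bf S5} and the other extensions of
{\bf K5}, every finite-variable fragment is decidable in polynomial
time.  Rybakov and Shkatov~\cite{RS19} ask where the borderline
between the two kinds of logics lies.  They also observe that, in all
known cases, finite-variable fragments that are simpler than the
entire logic are polynomial-time decidable.

The obvious candidate for the borderline is local tabularity, the
property of having only finitely many non-equivalent formulas in each
finite set of variables.  It accounts for the extensions of {\bf
  K5}~\cite{NT85} (see the discussion in~\cite{RS19,KR25}), and we
know of no earlier normal modal logic all of whose finite-variable
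fragments are tractable for another reason.  The closest examples
concern a fixed number of variables.  Shapirovsky~\cite{Sha18} found a
modal logic that is not locally tabular but has a finite
single-variable fragment.  The single-variable fragment of
intuitionistic logic is infinite yet tractable, owing to the
Rieger--Nishimura construction~\cite{Nish60}, but its two-variable
fragment is PSPACE-complete~\cite{Ryb08}.

In this paper, we show that local tabularity is not the borderline.
We construct a finitely axiomatizable coNP-complete logic that has
infinitely many non-equivalent single-variable formulas and whose
$k$-variable fragment is polynomial-time decidable for every $k$
(Theorem~\ref{thm:lad}).  This result needs no complexity-theoretic
assumption.  A variant of the construction shows that, under ETH,
finite-variable fragments can be simpler than the entire logic without
being tractable (Theorem~\ref{thm:intermediate}).

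In these examples, formulas can tell apart any number of worlds, but
short formulas can tell apart only a few.  We show that the rate at
which this number grows with the length of formulas is what matters
for all consistent normal unimodal logics, Kripke-complete or not.
Assuming non-uniform ETH, the rate determines exactly whether some
finite-variable fragment is coNP-hard under non-uniform reductions,
whether all of them have quasi-polynomial-size circuits, and whether
all of them have polynomial-size circuits with a common exponent
(Theorem~\ref{thm:borderline}).  It is the last property that
coincides with local tabularity.  For polynomial-size circuits whose
exponent may depend on $k$, we fall short of an exact criterion: our
necessary condition and our sufficient condition differ by a factor of
$\log\log s$ in the exponent (Theorem~\ref{thm:poly}).

Section~\ref{sec:prelim} fixes the terminology.  The examples are
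constructed in section~\ref{sec:ladders}, and arbitrary logics are
treated in section~\ref{sec:growth}.  Section~\ref{sec:conclusion}
states what remains open.

\section{Preliminaries}
\label{sec:prelim}

Formulas are built from variables $p_1,p_2,\ldots$ using $\bot$,
$\to$, and $\D$; the other connectives are the usual abbreviations.
We put $\D^{\le0}\vp=\vp$ and $\D^{\le m+1}\vp=\vp\vee\D\D^{\le m}\vp$.
As usual, formulas are written as strings, so the length $|\vp|$
counts every occurrence of a variable, a constant, or a connective.
For $k\ge1$, a \emph{$k$-formula} is a formula with variables among
$p_1,\ldots,p_k$.  We write $[N]$ for $\{1,\ldots,N\}$.  Logarithms
are binary.

By a \emph{logic} we mean a consistent normal unimodal logic.  The
$k$-variable fragment of $L$ is the set of $k$-formulas in $L$.  A
logic is \emph{locally tabular} if, for every $k$, there are only
finitely many $k$-formulas up to equivalence in it.

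An \emph{$L$-model} is a Kripke model in which every formula of $L$ is
true at every world.  A model is \emph{rooted} if all its worlds are
reachable from a designated world, the root.  We use the following
standard facts; see~\cite{BdRV01}.
\begin{itemize}
\item A formula is $L$-consistent if, and only if, it is true at some
  world of the canonical model of $L$, which is an $L$-model.  Every
  world of an $L$-model generates a rooted $L$-model, and passing to
  this submodel preserves truth.
\item Reinterpreting variables of an $L$-model as truth sets of
  formulas gives an $L$-model, since $L$ is closed under substitution.
\item Call $L$ \emph{$m$-transitive} if it contains
  $\D^{m+1}p_1\to\D^{\le m}p_1$.  In this case, $\D^{\le m}\vp$ is
  true at the root of a rooted $L$-model if, and only if, $\vp$ is
  true somewhere in the model.
\item For a fixed $k$, write $u\equiv_s v$ if the worlds $u$ and $v$
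  agree on all $k$-formulas of length at most $s$.  The quotient of a
  model by $\equiv_s$ (the least filtration) preserves the truth of
  these formulas.
\end{itemize}
We also need a special case of Sahlqvist's
theorem~\cite[Theorem~4.42]{BdRV01}.  Suppose that a logic is
axiomatized by formulas $\alpha\to\beta$, where $\beta$ is positive
and $\alpha$ is built from variables and negative formulas (which
include the variable-free ones) using $\wedge$, $\vee$, and $\D$.
Then, the logic is complete for the frames validating its axioms.

Formulas $\beta_1,\ldots,\beta_n$ are \emph{$L$-independent} if each
of the $2^n$ assignments of truth values to them is realized at a
world of some $L$-model.  In this case, a Boolean formula
$\theta(p_1,\ldots,p_n)$ is unsatisfiable if, and only if,
$\neg\theta(\beta_1,\ldots,\beta_n)\in L$.  This is the Boolean part
of the technique of simulating variables by formulas used
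in~\cite{Halpern95,CR03,RS19}.

ETH~\cite{IP01} asserts that, for some $\delta>0$, satisfiability of
3-CNFs in $n$ variables is not decidable in time $O(2^{\delta n})$.
By \emph{non-uniform ETH} we mean the assertion that, for some
$\delta>0$ and all sufficiently large $n$, every Boolean circuit
deciding this problem has size at least $2^{\delta n}$.  Here, a 3-CNF
is given by $O(n^3)$ bits indicating its clauses.  A \emph{non-uniform
  reduction} is a many-one reduction computed by polynomial-size
circuits.

\section{Tractable fragments without local tabularity}
\label{sec:ladders}

Let $N\ge1$ and let $I,J\subseteq[N]$, with $1\in I$.  The
\emph{ladder} determined by these data is the frame with worlds $x_i$,
for $i\in I$, worlds $y_j$, for $j\in J$, and one more world $e$.  Its
accessibility relation is given by
$$
y_jRx_i \iff i\le j,\qquad x_iRy_j\iff i\ne j,\qquad
x_iRe\ \text{ for all } i\in I;
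$$
no other pairs are related.  We call the elements of $[N]$
\emph{indices}.  The ladder with $I=J=[N]$ is denoted by $\F_N$.  Let
$\Lad$ be the set of formulas valid on all ladders.

The idea is as follows.  Of a set of $x$-worlds, the $y$-worlds notice
only the least index.  A set of $y$-worlds tells $x$-worlds apart only
if it is a singleton.  As we shall see, a formula can advance along a
ladder, but only by using earlier formulas more than once.

Notice that $e$ is the only dead end of a ladder, so $\D\Box\bot$ is
true exactly at the $x$-worlds.  Let $\pi_i$ be $\neg p_1$ for odd $i$
and $p_1$ for even $i$.  Define
$$
\sigma_1=\D\Box\bot,\qquad
\eta_i=\D\sigma_i\wedge\neg\D(\sigma_i\wedge\pi_i),\qquad
\sigma_{i+1}=\sigma_i\wedge\D\eta_i,
$$
and put $\xi_i=\sigma_i\wedge\neg\sigma_{i+1}$.  Like the
Rieger--Nishimura formulas, these grow exponentially:
$|\xi_i|=\Theta(3^i)$.

\begin{lemma}
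  \label{lem:xi}
  Let $p_1$ be true in $\F_N$ exactly at the worlds $x_i$ with odd
  $i$.  Then, for every $i\in[N]$, the formula $\xi_i$ is true exactly
  at $x_i$.  Hence, $\xi_1,\xi_2,\ldots$ are pairwise non-equivalent
  in $\Lad$.
\end{lemma}

\begin{proof}
  We show by induction on $i\le N+1$ that $\sigma_i$ is true exactly
  at the worlds $x_l$ with $l\ge i$.  Assume this for some $i\le N$.
  Then, $\D\sigma_i$ is true exactly at the $y_j$ with $j\ge i$, and
  $\D(\sigma_i\wedge\pi_i)$ exactly at the $y_j$ with $j\ge i+1$.
  Thus, $\eta_i$ is true exactly at $y_i$, and $\D\eta_i$ exactly at
  the $x_l$ with $l\ne i$.  The claim for $i+1$ follows.
\end{proof}

We now show that no valuation of finitely many variables allows one to
advance substantially faster.  Fix $k$ and a model $\M$ based on a
ladder.  In this section, the constants hidden in $O(\cdot)$ depend
only on $k$.

The \emph{colour} of an index $i$ records whether $x_i$ exists,
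whether $y_i$ exists, and which of $p_1,\ldots,p_k$ are true at each
of them.  There are at most $c=(2^k+1)^2$ colours.  A \emph{gap} of a
set $S\subseteq[N]$ is a maximal interval contained in
$[N]\setminus S$.  Indices are \emph{$S$-twins} if they have the same
colour and lie in the same gap of $S$.  We call $S$ \emph{closed} if
every class of $S$-twins has at least two members.

\begin{lemma}
  \label{lem:chain}
  There exist closed sets $S_0\subseteq S_1\subseteq\ldots$ such that
  $|S_t|\le c\,2^{c+1}(t+1)$ and, for every colour, the least index of
  this colour outside $S_t$, if there is one, belongs to $S_{t+1}$.
\end{lemma}

\begin{proof}
  Call an interval good if every colour occurring in it occurs there
  at least twice.  Thus, a set is closed when all its gaps are good.
  An interval with at most $r$ colours can be cut into good intervals
  by removing at most $2^r-1$ indices.  Indeed, if it is not good,
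  remove an index whose colour occurs once.  The two remaining
  intervals have at most $r-1$ colours each, so induction applies.

  Let $S_0$ be the set of indices removed in this way from $[N]$.  To
  obtain $S_{t+1}$, first add to $S_t$ the least remaining index of
  each colour.  This creates at most $2c$ new gaps.  Cut each of them
  into good intervals and add the removed indices as well.  In all, we
  have added at most $c+2c(2^c-1)\le c\,2^{c+1}$ indices.
\end{proof}

We say that a $k$-formula $\psi$ \emph{starts at} $i$ if $i$ is the
least index such that $\M,x_i\models\psi$.  We say that $\psi$
\emph{isolates} $i$ if $y_i$ is the only $y$-world where $\psi$ is
true.  In either case, $\psi$ \emph{marks} $i$.

Let $\D\chi_1,\ldots,\D\chi_r$ be the outermost occurrences in $\psi$
of subformulas beginning with $\D$.  We call $\chi_1,\ldots,\chi_r$
the \emph{components} of $\psi$.  Thus, $\psi$ is a Boolean
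combination of variables and the formulas $\D\chi_l$, and
$|\chi_1|+\ldots+|\chi_r|<|\psi|$.

\begin{lemma}
  \label{lem:twins}
  Let $\psi$ be a $k$-formula and $S\subseteq[N]$.
  \begin{enumerate}
  \item[(a)] If $i,j\in J$ are $S$-twins and the components of $\psi$
    mark only indices from $S$, then $y_i$ and $y_j$ agree on $\psi$.
  \item[(b)] If $i,j\in I$ have the same colour and no component of
    $\psi$ isolates $i$ or $j$, then $x_i$ and $x_j$ agree on $\psi$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In both cases, the two worlds agree on the variables.  It remains to
  consider $\D\chi$, for a component $\chi$.

  (a) If $\chi$ is true at no $x$-world, then $\D\chi$ is false at
  both worlds.  Otherwise, $\chi$ starts at some $l\in S$, and
  $\D\chi$ is true at $y_h$ exactly when $l\le h$.  Since $i$ and $j$
  lie in one gap of $S$, we have $l\le i$ if, and only if, $l\le j$.

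  (b) The formula $\D\chi$ is true at $x_i$ exactly when $\chi$ is
  true at $e$ or at some $y_l$ with $l\ne i$.  As $\chi$ does not
  isolate $i$, the restriction $l\ne i$ can be dropped.  The same
  holds for $j$.
\end{proof}

\begin{lemma}
  \label{lem:doubling}
  Every $k$-formula that marks an index outside $S_{2t}$ has length at
  least $2^t$.
\end{lemma}

\begin{proof}
  We use induction on $t$, the case $t=0$ being trivial.  Assume the
  statement for $t$.  Let $\psi$ be a shortest $k$-formula marking an
  index outside $S_{2t+2}$, and let $i$ be such an index.  By
  minimality, the components of $\psi$ mark only indices from
  $S_{2t+2}$.

  Since $S_{2t+2}$ is closed, $i$ has an $S_{2t+2}$-twin other than
  itself.  So, by Lemma~\ref{lem:twins}(a), $\psi$ does not isolate
  $i$.  Therefore, $\psi$ starts at $i$.

  Among the indices with the colour of $i$, let $j_0$ be the least one
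  outside $S_{2t}$ and $j_1$ the least one outside $S_{2t+1}$.  Both
  exist, since $i$ lies outside both sets.  By Lemma~\ref{lem:chain},
  $j_0\in S_{2t+1}$ and $j_1\in S_{2t+2}$, so $j_0<j_1<i$.  Hence,
  $\psi$ is true at $x_i$ and false at $x_{j_0}$ and $x_{j_1}$.

  No component of $\psi$ isolates $i$.  By Lemma~\ref{lem:twins}(b),
  some component isolates $j_0$ and some component isolates $j_1$.
  These components are different, since a formula isolates at most one
  index.  As $j_0,j_1\notin S_{2t}$, each of them has length at least
  $2^t$.  Thus, $|\psi|\ge2^{t+1}$.
\end{proof}

Now, let $s\ge2$ and put $S=S_{2t}$, where $t=\lfloor\log s\rfloor+1$.
Let $T_0$ consist of the elements of $S$, the index $1$, and two
members of every class of $S$-twins.  There are at most $c(|S|+1)$
such classes, so $|T_0|=O(\log s)$.

\begin{lemma}
  \label{lem:small}
  The relation $\equiv_s$ has $O(\log s)$ classes in $\M$.  Moreover,
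  let $T_0\subseteq T\subseteq[N]$, and let $\M'$ be obtained from
  $\M$ by deleting the worlds with indices outside $T$.  Then, every
  $k$-formula of length at most $s$ has the same truth value in $\M$
  and in $\M'$ at every world of $\M'$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:doubling}, $k$-formulas of length at most $s$ mark
  only indices from $S$.  So, by Lemma~\ref{lem:twins}, if $i$ and $j$
  are $S$-twins, then $x_i\equiv_sx_j$ and $y_i\equiv_sy_j$, whenever
  these worlds exist.  This gives the first claim.

  The second claim is proved by induction on formulas.  It suffices to
  check that, if $|\chi|\le s$ and $\D\chi$ is true in $\M$ at a world
  $w$ of $\M'$, then some witness for $\D\chi$ belongs to $\M'$.  If
  $w=y_j$, take $x_l$, where $\chi$ starts at $l$.  Let $w=x_i$, and
  suppose that a witness $y_l$ has been deleted.  Then, $l\notin S$,
  so $T$ contains two $S$-twins of $l$.  One of them, say $l'$,
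  differs from $i$, and $y_{l'}$ is a witness.
\end{proof}

It remains to axiomatize $\Lad$.  In an arbitrary frame, let $E$ be
the set of dead ends, $X$ the set of worlds that see a dead end, and
$Y$ the set of remaining worlds.  Each of these three \emph{sorts} is
defined by a variable-free formula.  Below, $x,x'$ range over $X$ and
$y,y'$ over $Y$.  We say that $x$ \emph{misses} $y$ if $xRy$ fails.
Consider the following conditions:
\begin{enumerate}
\item[(C1)] $E$ has at most one element;
\item[(C2)] neither $xRx'$ nor $yRy'$ ever holds;
\item[(C3)] every $x$ misses at most one $y$;
\item[(C4)] if $x$ misses $y$, then $yRx$;
\item[(C5)] if $yRx$ and $y'Rx'$, then $yRx'$ or $y'Rx$;
\item[(C6)] if $x$ misses $y$, $yRx'$, and $y'Rx$, then $y'Rx'$;
\item[(C7)] if $x$ misses $y$, $x'$ misses $y'$, $yRx'$, and $y'Rx$,
  then $x=x'$.
\end{enumerate}
In a ladder, $x_i$ misses $y_j$ exactly when $i=j$.  So, ladders and
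their generated subframes satisfy (C1)--(C7).

\begin{lemma}
  \label{lem:select}
  If $\vp$ is satisfiable in a frame satisfying {\rm(C1)--(C7)}, then
  it is satisfiable in a ladder with $O(|\vp|^2)$ indices, where the
  constant is absolute.
\end{lemma}

\begin{proof}
  Let $\vp$ be true at a world $w$ of a model based on such a frame.
  If $w$ is a dead end, then $\vp$ is satisfiable at the world $e$ of
  any ladder.  Otherwise, $X\ne\varnothing$ by (C2), and by (C1) there
  is exactly one dead end $e$.

  Choose $Y'\subseteq Y$ as follows.  Include $w$, if $w\in Y$.  For
  every subformula $\psi$ of $\vp$, include two worlds of $Y$
  satisfying $\psi$, or all such worlds if there are fewer than two.
  Next, choose a non-empty $X'\subseteq X$.  Include $w$, if $w\in X$.
  For every $y\in Y'$, include a successor of $y$, as well as a
  witness for each subformula $\D\psi$ of $\vp$ true at $y$.  This
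  takes $O(|\vp|^2)$ worlds.  Restricting the model to
  $X'\cup Y'\cup\{e\}$ preserves the truth of subformulas of $\vp$; at
  the worlds of $X'$, this follows from (C3).

  We show that the restricted frame is a ladder.  By (C5), the sets
  $R(y)\cap X'$, for $y\in Y'$, form a chain
  $A_1\subsetneq\ldots\subsetneq A_r$ of non-empty sets.  Put
  $A_0=\varnothing$ and $A_{r+1}=X'$, and let
  $$
  X_l=A_l\setminus A_{l-1},\qquad Y_l=\{y\in Y':R(y)\cap X'=A_l\}.
  $$
  List the worlds in the order $X_1,Y_1,\ldots,X_r,Y_r,X_{r+1}$.  The
  list begins with a member of $X'$, and every $y\in Y'$ sees exactly
  those members of $X'$ that precede it.

  Suppose that $x\in X_h$ misses $y\in Y_l$.  By (C4), $h\le l$.  If
  $h<l$, then any $x'\in X_l$ and $y'\in Y_h$ violate (C6).  So,
  $h=l$.  By (C7) and (C3), there is at most one such pair $(x,y)$ for
  each $l$.  Place this $x$ last in $X_l$ and this $y$ first in $Y_l$.
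  Finally, number the list consecutively, except that the two members
  of each such pair receive the same number.  This numbering exhibits
  the frame as a ladder.
\end{proof}

\begin{lemma}
  \label{lem:axioms}
  The logic $\Lad$ is axiomatized by finitely many Sahlqvist formulas.
\end{lemma}

\begin{proof}
  The first axiom is $\D^7p_1\to\D^{\le6}p_1$.  It is valid on a frame
  exactly when no shortest path has seven steps.  In a ladder, such a
  path would contain six distinct consecutive worlds
  $x,y,x',y',x'',y''$.  One of $x,x'$ sees $y''$, giving a shorter
  path.  So, the axiom is valid on ladders.

  Each of (C1)--(C7) forbids one or two configurations of the
  following kind.  There are worlds $v_1,\ldots,v_r$, not necessarily
  distinct, of prescribed sorts.  They are subject to constraints of
  the forms ``$v_iRv_j$'', ``not $v_iRv_j$'', and ``$v_i\ne v_j$''.
  Each name $v_i$ occurs at most once in the constraints of the first
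  form.

  Given such a configuration, let $\gamma_i$ be the conjunction of
  $p_i$, the formula defining the sort of $v_i$, the formulas
  $\neg\D p_j$ for the constraints ``not $v_iRv_j$'', and the formulas
  $\neg p_j$ for the constraints ``$v_i\ne v_j$''.  Let $\alpha$ be
  the conjunction of the formulas $\D^{\le6}(\gamma_i\wedge\D\gamma_j)$
  for the constraints ``$v_iRv_j$'' and the formulas
  $\D^{\le6}\gamma_i$ for the names occurring in no such constraint.
  Take the Sahlqvist formula $\alpha\to\bot$ as an axiom.

  In a frame validating the first axiom, $\alpha$ is satisfiable at
  $w$ if, and only if, the subframe generated by $w$ contains the
  configuration.  Indeed, witnesses for the formulas $\gamma_i$ form
  the configuration; conversely, one can make each $p_i$ true exactly
  at $v_i$.

  Thus, all the axioms belong to $\Lad$.  By Sahlqvist's theorem, a
  formula consistent with them is satisfiable in a frame validating
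  them, and hence in a rooted frame satisfying (C1)--(C7).  By
  Lemma~\ref{lem:select}, it is satisfiable in a ladder.
\end{proof}

\begin{theorem}
  \label{thm:lad}
  The logic $\Lad$ is finitely axiomatizable and {\rm coNP}-complete.
  It has infinitely many non-equivalent single-variable formulas, so
  it is not locally tabular.  For every $k$, its $k$-variable fragment
  is decidable in polynomial time.
\end{theorem}

\begin{proof}
  Finite axiomatizability is Lemma~\ref{lem:axioms}, and the claim
  about single-variable formulas is Lemma~\ref{lem:xi}.  Membership in
  coNP follows from Lemma~\ref{lem:select}, and every consistent logic
  is coNP-hard.

  Suppose that a $k$-formula of length at most $s$, where $s\ge2$, is
  true at a world $w$ of a model based on a ladder.  Apply
  Lemma~\ref{lem:small}, taking for $T$ the set $T_0$ together with
  the index of $w$, if it has one.  After renumbering $T$, we obtain a
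  model of the formula based on a ladder with $O(\log s)$ indices.
  Such a model is determined by the colours of its indices and the
  values of $p_1,\ldots,p_k$ at $e$.  So, there are only
  $c^{O(\log s)}=s^{O(1)}$ models to try, and each is checked in
  polynomial time.
\end{proof}

\begin{remark}
  {\rm The usual representation of formulas matters here.  The
    formulas $\D(\xi_i\wedge p_2)$, for $i\in[N]$, are
    $\Lad$-independent, as one sees at the world $y_N$ of $\F_N$, and
    they have $O(N)$ distinct subformulas.  So, if equal subformulas
    could be shared in the input, the two-variable fragment of $\Lad$
    would be coNP-hard.}
\end{remark}

We next modify the example.  Let $\F_N^+$ be obtained from $\F_N$ by
adding, for $1\le i<j\le N$, a world $z_{ij}$ that sees exactly $x_i$
and $x_j$, and one more world $o$ that sees exactly the worlds
$z_{ij}$.  Let $\Lad^+$ be the set of formulas valid on all the frames
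$\F_N^+$.

\begin{theorem}
  \label{thm:intermediate}
  Every finite-variable fragment of $\Lad^+$ is decidable in time
  $2^{O(\log^4s)}$ on formulas of length $s$.  If {\rm ETH} holds,
  then, for every $k\ge2$, the $k$-variable fragment of $\Lad^+$ is
  neither polynomial-time decidable nor {\rm coNP}-hard under
  polynomial-time reductions.
\end{theorem}

\begin{proof}
  Let a $k$-formula of length at most $s$ be true at a world $w$ of a
  model based on $\F_N^+$.  Define $T_0$ for the generated submodel
  based on $\F_N$.  The $\equiv_s$-class of $z_{ij}$ is determined by
  the values of $p_1,\ldots,p_k$ at $z_{ij}$ and the classes of $x_i$
  and $x_j$.  So, by Lemma~\ref{lem:small}, the $z$-worlds fall into
  $O(\log^2s)$ classes.  Choose one $z$-world from each.  Let $T$
  consist of $T_0$ and the indices of $w$ and of the chosen worlds.

  Delete all worlds having an index outside $T$.  The truth of
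  $k$-formulas of length at most $s$ is preserved on the ladder, by
  Lemma~\ref{lem:small}.  Hence, it is preserved at the remaining
  $z$-worlds, and hence at $o$.  The resulting frame is isomorphic to
  $\F^+_{|T|}$ and has $O(\log^4s)$ worlds.  Trying all valuations on
  such frames gives the time bound.  If a finite-variable fragment
  were coNP-hard, 3-CNF satisfiability would therefore be decidable in
  time $2^{O(\log^4n)}$, contrary to ETH.

  For the lower bound, let
  $\beta_{ij}=\D(p_2\wedge\D\xi_i\wedge\D\xi_j)$.  Interpret $p_1$ in
  $\F_N^+$ as in Lemma~\ref{lem:xi}.  Then, $\beta_{ij}$ is true at
  $o$ exactly when $p_2$ is true at $z_{ij}$.  So, the $N(N-1)/2$
  formulas $\beta_{ij}$ are $\Lad^+$-independent.  Substituting them
  for variables reduces unsatisfiability of 3-CNFs in $n$ variables to
  the two-variable fragment in time $2^{O(\sqrt n)}$.  A
  polynomial-time algorithm for this fragment would thus refute ETH.
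\end{proof}

\section{Growth and complexity of finite-variable fragments}
\label{sec:growth}

Fix an arbitrary logic $L$.  We associate with it three
non-decreasing functions of $s$:
\begin{itemize}
\item the \emph{growth} $g_k(s)$ is the greatest number of
  $\equiv_s$-classes, with respect to $k$-formulas, in a rooted
  $L$-model;
\item $\tau_k(s)$ is the number of \emph{$s$-types}, where an $s$-type
  is the set of all $k$-formulas of length at most $s$ true at some
  given world of an $L$-model;
\item $C_k(s)$ is the least size of a circuit deciding membership in
  $L$ for $k$-formulas of length at most $s$, given as padded strings.
\end{itemize}
Unless stated otherwise, hidden constants may now depend on $L$ and
$k$.

\begin{lemma}
  \label{lem:upper}
  We have $\tau_k(s)\le2^{O(g_k(s)^2)}$.  Also,
  $C_k(s)=O((s\,\tau_k(s))^{c_0})$, for an absolute constant $c_0$.
\end{lemma}

\begin{proof}
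  Every $s$-type is realized in a rooted $L$-model, and hence in its
  quotient by $\equiv_s$, which has at most $g_k(s)$ worlds.  Up to
  isomorphism, there are $2^{O(g_k(s)^2)}$ models of this size for
  $p_1,\ldots,p_k$ with a distinguished world.

  The quotient of the canonical model by $\equiv_s$ has $\tau_k(s)$
  worlds.  A $k$-formula of length at most $s$ belongs to $L$ if, and
  only if, it is true throughout this quotient.  Hard-wire the
  quotient into a circuit for polynomial-time model checking.
\end{proof}

The first part of the next lemma is a form of the known criterion of
local tabularity in terms of partitions~\cite{SS16}.  The second part
uses the partition refinement procedure of~\cite{KS90}.

\begin{lemma}
  \label{lem:gap}
  The logic $L$ is locally tabular if, and only if, every $g_k$ is
  bounded.  If $g_k$ is unbounded, then $g_k(s)\ge\log s-O(1)$.
\end{lemma}

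\begin{proof}
  If there are finitely many $k$-formulas up to equivalence, then
  $g_k$ is bounded.  Conversely, if $g_k$ is bounded, then so is
  $\tau_k$, by Lemma~\ref{lem:upper}; and there are at most
  $2^{\tau_k(s)}$ non-equivalent $k$-formulas of length at most $s$.

  Let $g_k$ be unbounded.  Given $n$, take a rooted $L$-model in which
  $k$-formulas tell apart $n$ worlds.  Partition it according to the
  values of $p_1,\ldots,p_k$.  As long as there are fewer than $n$
  blocks, there are blocks, defined by $\chi$ and $\chi'$ say, such
  that $\D\chi'$ is not constant on the first of them; otherwise, by
  induction, all $k$-formulas would be constant on blocks.  Replace
  the first block by those defined by $\chi\wedge\D\chi'$ and
  $\chi\wedge\neg\D\chi'$.  We call this step a \emph{split}.  A split
  raises the greatest length $\ell$ of a defining formula to at most
  $2\ell+O(1)$.  Hence, formulas of length $O(2^n)$ tell apart $n$
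  worlds.
\end{proof}

\begin{lemma}
  \label{lem:independent}
  If $n\le g_k(s)$, then, for every $j\ge1$, there exist $jn$
  $L$-independent $(k+j)$-formulas of length $O(ns)$.  If $L$ is not
  $m$-transitive for any $m$, then such formulas, of length $O(n)$,
  exist for every $n$.
\end{lemma}

\begin{proof}
  We first find a world $w$ of an $L$-model, pairwise incompatible
  $k$-formulas $\chi_1,\ldots,\chi_n$, and operators $D_1,\ldots,D_n$
  such that every $D_i\chi_i$ is true at $w$.

  Suppose that $L$ is $m$-transitive.  Take an $L$-model with root $w$
  and worlds $w_1,\ldots,w_n$ from different $\equiv_s$-classes.  For
  each pair of these worlds, choose a $k$-formula of length at most
  $s$ on which they disagree.  Let $\chi_i$ be the conjunction of the
  formulas chosen for the pairs containing $w_i$, each negated if it
  is false at $w_i$.  Let $D_i$ be $\D^{\le m}$.

  Suppose that $L$ is not $m$-transitive for any $m$.  Put
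  $\chi_i=\D^ip_1\wedge\neg\D^{\le i-1}p_1$.  This formula says that
  the nearest world satisfying $p_1$ is exactly $i$ steps away.  The
  formula $\chi_n$ is $L$-consistent; let it be true at $w$.
  Following a shortest path from $w$ to a world satisfying $p_1$, we
  see that $\D^{n-i}\chi_i$ is true at $w$.  Let $D_i$ be $\D^{n-i}$.

  In both cases, put $\beta_{il}=D_i(\chi_i\wedge p_{k+l})$, for
  $i\in[n]$ and $l\in[j]$.  These formulas have the required length.
  Given $Z\subseteq[n]\times[j]$, reinterpret each $p_{k+l}$ as the
  truth set of $\bigvee\{\chi_i:(i,l)\in Z\}$.  In the resulting
  $L$-model, $\beta_{il}$ is true at $w$ exactly when $(i,l)\in Z$.
\end{proof}

Suppose that there are $n$ $L$-independent $k$-formulas
$\beta_1,\ldots,\beta_n$ of length at most $\ell$.  A circuit of size
$O((n\ell)^{c_1})$, for an absolute constant $c_1$, turns a 3-CNF
$\theta$ in $n$ variables into $\neg\theta(\beta_1,\ldots,\beta_n)$.
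The latter formula has length $O(n^3\ell)$.  So, if non-uniform ETH
holds and $n$ is sufficiently large, then
\begin{equation}
  \label{eq:eth}
  2^{\delta n}\le C_k(O(n^3\ell))+O((n\ell)^{c_1}).
\end{equation}

\begin{theorem}
  \label{thm:borderline}
  Assume non-uniform {\rm ETH}.  Let $L$ be a consistent normal
  unimodal logic.
  \begin{enumerate}
  \item[(a)] Some finite-variable fragment of $L$ is {\rm coNP}-hard
    under non-uniform reductions if, and only if, there exist $k$ and
    $\varepsilon>0$ such that $g_k(s)\ge s^\varepsilon$ for all
    sufficiently large $s$.
  \item[(b)] Every finite-variable fragment of $L$ has circuits of
    size $2^{(\log s)^{O(1)}}$ if, and only if,
    $g_k(s)\le(\log s)^{O(1)}$ for every $k$.
  \item[(c)] There exists a constant $c$ such that every
    finite-variable fragment of $L$ has circuits of size $O(s^c)$ if,
    and only if, $L$ is locally tabular.
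  \end{enumerate}
  The three ``if'' directions hold without the assumption.
\end{theorem}

\begin{proof}
  (a) Let $g_k(s)\ge s^\varepsilon$ for all large $s$.  By
  Lemma~\ref{lem:independent}, for every $n$, there are $n$
  $L$-independent $(k+1)$-formulas of length
  $O(n^{1+1/\varepsilon})$.  Substituting them for variables is a
  non-uniform reduction of 3-CNF unsatisfiability to the
  $(k+1)$-variable fragment.

  Conversely, suppose that a non-uniform reduction of this problem to
  the $k$-variable fragment sends 3-CNFs in $n$ variables to formulas
  of length at most $n^b$.  By Lemma~\ref{lem:upper}, for all large
  $n$,
  $$
  2^{\delta n}\le n^{O(1)}\,2^{O(g_k(n^b)^2)}.
  $$
  So, $g_k(n^b)=\Omega(\sqrt n)$.  As $g_k$ is non-decreasing,
  $g_k(s)\ge s^{1/(3b)}$ for all large $s$.

  (b) The ``if'' direction follows from Lemma~\ref{lem:upper}.  For
  the converse, put $n=g_k(s)$ and apply~\eqref{eq:eth}, with $k+1$
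  variables, to the formulas given by Lemma~\ref{lem:independent}.
  Whenever $n$ is large, we get $\delta n\le(\log n+\log s)^{O(1)}$.
  Hence, $n\le(\log s)^{O(1)}$.

  (c) If $L$ is locally tabular, then $C_k(s)=O(s^{c_0})$, by
  Lemmas~\ref{lem:gap} and~\ref{lem:upper}.  Conversely, let
  $C_k(s)=O(s^c)$ for every $k$; we may assume that $c\ge c_1$.
  Suppose that $L$ is not locally tabular, so some $g_k$ is unbounded.
  Fix an integer $j>c/\delta$.  By Lemmas~\ref{lem:gap}
  and~\ref{lem:independent}, for every $n$, there are $jn$
  $L$-independent $(k+j)$-formulas of length $O(n2^n)$.
  Then,~\eqref{eq:eth} gives $2^{\delta jn}\le n^{O(1)}2^{cn}$ for all
  large $n$, a contradiction.
\end{proof}

We finally turn to polynomial bounds whose exponent may depend on $k$.

\begin{theorem}
  \label{thm:poly}
  Let $L$ be a consistent normal unimodal logic.  If every $\tau_k$ is
  polynomially bounded, then every finite-variable fragment of $L$ has
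  polynomial-size circuits.  Conversely, assume non-uniform {\rm ETH},
  and let every finite-variable fragment of $L$ have polynomial-size
  circuits.  Then, for every $k$,
  $$
  g_k(s)=O(\log s)\qquad\text{and}\qquad
  \tau_k(s)\le s^{O(\log\log s)}.
  $$
\end{theorem}

\begin{proof}
  The first statement follows from Lemma~\ref{lem:upper}.  Under the
  assumptions of the second, \eqref{eq:eth} gives
  $\delta n=O(\log n+\log\ell)$.  So, for every $k$ and $\ell\ge2$,
  \begin{equation}
    \label{eq:few}
    \text{$L$-independent families of $k$-formulas of length
      $\le\ell$ have size $O(\log\ell)$.}
  \end{equation}
  By Lemma~\ref{lem:independent}, it follows that $g_k(s)=O(\log s)$
  and that $L$ is $m$-transitive for some $m$.  To bound $\tau_k$, we
  need two sublemmas.  The first uses pairwise independent
  hashing~\cite{CW79}.

  \begin{sublemma}
    \label{sub:hash}
    Let $\vp_1,\ldots,\vp_h$ be $k$-formulas of total length at most
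    $\ell$, where $\ell\ge2$.  Let $V\subseteq\mathbb{F}_2^h$ be the
    set of vectors of their truth values at worlds of $L$-models.
    Then, $|V|\le\ell^{O(1)}$.
  \end{sublemma}

  \begin{proof}
    Let $4^n<|V|$.  Choose an affine map
    $A\colon\mathbb{F}_2^h\to\mathbb{F}_2^n$ uniformly at random.  Its
    values at distinct points are uniform and pairwise independent.
    So, the number of preimages in $V$ of a given vector has mean
    $\mu=|V|/2^n>2^n$ and variance at most $\mu$.  By Chebyshev's
    inequality, it is zero with probability at most $1/\mu<2^{-n}$.
    Hence, some $A$ maps $V$ onto $\mathbb{F}_2^n$.

    Each coordinate of $A(\vp_1,\ldots,\vp_h)$ is a parity, or a
    negated parity, of some of the $\vp_i$.  Written as a balanced
    tree, it contains each $\vp_i$ at most $2h$ times and has length
    $O(\ell^2)$.  These $n$ formulas are $L$-independent, so
    $n=O(\log\ell)$ by~\eqref{eq:few}.
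  \end{proof}

  Given a rooted $L$-model, let $P_0$ be its partition according to
  the values of $p_1,\ldots,p_k$.  Put two worlds in the same block of
  $P_{d+1}$ if they lie in the same block of $P_d$ and have successors
  in the same blocks of $P_d$.

  \begin{sublemma}
    \label{sub:linear}
    For $d\ge1$, we have $|P_d|=O(d)$, where the constant does not
    depend on the model.  If $d\ge g_k(s)$, then every $k$-formula of
    length at most $s$ is constant on the blocks of $P_d$.
  \end{sublemma}

  \begin{proof}
    Call a block of $P_i$ new if $i=0$ or it is not a block of
    $P_{i-1}$.  Let $b_i$ be the number of new blocks of $P_i$.  For
    $i\ge1$, we have $b_i\le2(|P_i|-|P_{i-1}|)$, so
    $b_0+\ldots+b_d\le2|P_d|$.

    Having a successor in a block of $P_i$ that is not new is already
    constant on the blocks of $P_i$.  So, each block of $P_{i+1}$ is
    defined by the formula for a block of $P_i$, conjoined with $\D\chi$
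    or $\neg\D\chi$ for each formula $\chi$ defining a new block of
    $P_i$.  The greatest length $\ell_i$ of a defining formula thus
    satisfies $\ell_{i+1}=O((b_i+1)\ell_i)$.  Put $a=|P_d|/d$.  By the
    concavity of the logarithm,
    $\log\ell_d\le O(d)+d\log(1+2a)$.  On the other hand,
    $|P_d|\le g_k(\ell_d)=O(1+\log\ell_d)$.  Therefore,
    $a=O(1+\log(1+2a))$, and so $a=O(1)$.

    For the second claim, list the $k$-formulas of length at most $s$,
    starting with the variables and putting every formula after its
    subformulas.  Suppose that the formulas listed so far are constant
    on the blocks of $P_i$.  Then, the next one is constant on the
    blocks of $P_{i+1}$.  It is even constant on the blocks of $P_i$,
    unless it refines the partition induced by its predecessors.  Such
    a refinement occurs fewer than $g_k(s)$ times.
  \end{proof}

  Now, let $d=g_k(s)+1=O(\log s)$.  In a rooted $L$-model, we can pass
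  from $P_0$ through $P_1,\ldots,P_d$ to $P_{d+1}$ by splits, as in
  the proof of Lemma~\ref{lem:gap}, except that $\chi'$ may define any
  block obtained earlier.  By Sublemma~\ref{sub:linear}, $O(d)$ splits
  suffice.  Number the blocks in the order of their appearance.  A
  \emph{script} for the model records the conjunctions of literals
  defining the blocks of $P_0$, the numbers of the two blocks used in
  each split, and the moment at which $P_d$ is reached.  There are
  $2^{O(d\log d)}$ scripts.

  A script determines which blocks of $P_{d+1}$ lie in which blocks of
  $P_d$.  It also determines, for each block $B$, a defining formula
  $\chi_B$ of length $2^{O(d)}=s^{O(1)}$.  Let $\Phi$ consist of the
  formulas
  $$
  \chi_B\quad\text{and}\quad\D^{\le m}(\chi_{B'}\wedge\D\chi_B),
  \qquad\text{where } B\in P_d \text{ and } B'\in P_{d+1}.
  $$
  The total length of these formulas is $s^{O(1)}$.

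  Suppose that two rooted $L$-models have the same script and that
  their roots agree on $\Phi$.  Identify their blocks by means of the
  script.  We claim that every $k$-formula of length at most $s$ is
  true on the same blocks of $P_d$ in both models.  We use induction,
  where only the case of $\D\psi$ needs an argument.  In either model,
  $\D\psi$ is true on a block $B'\in P_{d+1}$ exactly when the root
  satisfies $\D^{\le m}(\chi_{B'}\wedge\D\chi_B)$ for some $B\in P_d$
  on which $\psi$ is true.  So, $\D\psi$ is true on the same blocks of
  $P_{d+1}$ in both models.  By Sublemma~\ref{sub:linear}, it is
  constant on the blocks of $P_d$, and the claim follows.

  The two roots lie in the same block of $P_d$, so they have the same
  $s$-type.  By Sublemma~\ref{sub:hash}, each script therefore
  accounts for $s^{O(1)}$ types of roots.  As every $s$-type is the
  type of a root,
  $\tau_k(s)\le2^{O(d\log d)}s^{O(1)}=s^{O(\log\log s)}$.
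\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Local tabularity is sufficient, but not necessary, for all
finite-variable fragments of a normal modal logic to be
polynomial-time decidable.  Under non-uniform ETH, it corresponds
instead to polynomial circuit size with an exponent independent of the
number of variables; in particular, the exponent in
Theorem~\ref{thm:lad} must then grow with $k$.  Under the same
assumption, the logics with a non-uniformly coNP-hard finite-variable
fragment are exactly those whose growth is eventually at least a
positive power of the length of formulas.  The logic $\Lad^+$ shows
that, under ETH, the two kinds of logics described in~\cite{RS19} do
not exhaust the possibilities.

We have not closed the gap in Theorem~\ref{thm:poly}.  By
Lemma~\ref{lem:small}, the functions $\tau_k$ of $\Lad$ are
polynomially bounded.  We do not know whether, under non-uniform ETH,
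this holds for every logic whose finite-variable fragments all have
polynomial-size circuits.  A positive answer would make the criterion
exact in this case as well.

\end{document}
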